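# The Error Exponent of Efficient Crowdsourced Labeling with Sophisticated Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately task labels can be inferred when honest workers make mistakes and a small group of *sophisticated* adversaries sees their responses, colludes, and labels whichever tasks it likes. With $r$ responses per task and no adversaries, the best error rate in the Dawid–Skene model decays as $e^{-rI}$, where $I$ is a Chernoff–Hellinger divergence. Exhaustive search nearly retains this exponent against a small fraction of adversaries. We determine the corresponding exponent for polynomial-time algorithms. It is a strictly smaller, *one-sided* version $J$ of the same divergence. A linear-programming filter, which has a guarantee on every assignment graph, approaches $J$ as the fraction of adversaries tends to zero. Under the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, no polynomial-time algorithm exceeds $J$ for any positive fraction. Efficient algorithms therefore need $I/J$ times as many labels. This factor approaches two in the one-coin model and is unbounded in the two-coin model. The loss disappears if adversaries cannot choose their tasks.

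**Keywords:** Crowdsourcing, Adversary, Error exponent, Computational hardness

## 1. Introduction

Labeling and rating platforms compensate for unreliable workers by collecting many responses per task. When every worker follows a probabilistic model, the return on this redundancy is well understood. The error decays exponentially, the best exponent is known, and efficient algorithms attain it (Gao et al., 2016).

Public platforms also attract fake accounts, which decide for themselves what to rate. Jagabathula et al. (2017) modeled them as sophisticated adversaries: $k$ colluding identities that observe the honest responses and then add their own to any tasks. Using optimal semi-matchings, they bounded the damage on an arbitrary assignment graph. That analysis assumes that honest workers never err, while their results for noisy workers cover only simple adversary strategies. They left open how well one can do when noise and sophisticated adversaries occur together.

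We show that this combination creates a computational obstacle, and we compute its exact cost. Suppose that honest workers are right 80% of the time and that a task receives 100 responses on average. Occasionally a positive task receives only 43 positive responses, along with the usual 20 negative ones. About as often, on the exponential scale, a negative task receives 43 positive responses along with the usual 80 negative ones. Majority voting is right in both cases, and both are far more common than a tie. By adding 60 negative responses, however, the adversaries can make the first task look exactly like the second. The remaining evidence is that one small set of workers recurs on the altered tasks. We prove that finding this evidence can be made intractable, and that this attack determines the optimal exponent.

### 1.1 Main contributions

**Algorithmic contributions.** We propose the *cover-penalty* algorithm. It calls a group of responses a conflict if the group is not close to being part of any plausible honest outcome. A linear program distributes a penalty budget of $k$ among the workers so as to cover the conflicts, and heavily penalized workers are filtered out.

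**Theoretical contributions.** Our results are as follows.

1. *Arbitrary graphs.* The algorithm makes at most three times as many errors as there are tasks whose honest responses are implausible after the worst deletion of $O(k)$ honest workers. The constant depends on how well the plausible outcomes are separated. No probabilistic assumption is needed (Theorem 4).

2. *The efficient exponent.* Our main result concerns the multi-class Dawid–Skene model with hidden worker classes, where tasks may also differ in difficulty and popularity. As the fraction of adversaries tends to zero, the optimal polynomial-time exponent is the quantity $J$ in (2). Achievability is unconditional (Theorem 5). The converse assumes a published conjecture on planted constraint satisfaction, and holds for any polynomial number of tasks per worker (Theorem 7).

3. *The size of the gap.* Every Dawid–Skene model that we consider has $J<I$. If workers flag positive and negative tasks with probabilities $4p$ and $p$, then the required redundancy rises from order $1/p$ to order $1/p^2$ (Corollary 9).

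### 1.2 Related Work

**Crowdsourced classification.** The model is due to Dawid and Skene (1979). Karger et al. (2014) and Zhang et al. (2014) obtained order-optimal rates, and Gao et al. (2016) found the exact exponent. Under sparse random assignment, that exponent becomes the Chernoff–Hellinger divergence of Abbe and Sandon (2015). Ok et al. (2016) showed that there is no computational gap over a broad range of parameters. These results concern honest workers.

**Adversarial workers.** The closest work is Jagabathula et al. (2017), from which we take the adversary model and the idea of penalizing conflicts. Ghosh et al. (2011) tolerate a small fraction of manipulators. Steinhardt et al. (2016) find high-quality items with the help of a few trusted ratings. Kleindessner and Awasthi (2018) and Ma and Olshevsky (2020) estimate reliabilities despite arbitrary colluders. To our knowledge, no earlier work determines an error exponent against such adversaries.

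**Computational cost of robustness.** Gaps are known in high-dimensional robust estimation (Diakonikolas et al., 2017; Brennan and Bresler, 2020). In community detection, by contrast, efficient algorithms remain nearly optimal under small corruptions (Liu and Moitra, 2022; Hopkins et al., 2026). Our reduction borrows two ideas. One is to hide a dense subhypergraph inside a random constraint system (Feige, 2002; Applebaum, 2013). The other is to restore limited independence by cancelling low-order Fourier coefficients (Alon et al., 2003). The new step embeds the hidden structure while keeping the honest responses *exactly* distributed as the model requires, at no loss in the exponent.

## 2. Setup

There are $m$ tasks, and task $j$ has a true label $y_j$ in a finite set $\mathcal Y$. The workers are $W=H\cup A$, with $n$ honest workers $H$ and at most $k$ adversaries $A$. A worker gives each task at most one response from a finite alphabet $\Sigma$. A *decision rule* sees the response matrix, with its rows in random order, and outputs a label for each task. It may be randomized and may know $n$ and $k$.

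**Definition 1 (Sophisticated adversaries)** *The adversaries observe the honest responses and all latent variables, including the true labels. They then fill in their own rows arbitrarily.*

Our lower bound also holds for adversaries who observe only the honest responses; see Appendix A.4.

**Problem 1** *Given the response matrix, infer the labels in polynomial time with as few errors as possible.*

For $U\subseteq W$, the *pattern* $v_j(U)\in\mathbb N^\Sigma$ counts the responses of each kind that $U$ gave to task $j$. We write $|v|$ for the sum of the coordinates of $v$ and compare patterns coordinatewise. The *excess* of $u$ over $v$ is
$$\operatorname{exc}(u,v)=\sum_a\max(u_a-v_a,0).$$

## 3. The Cover-Penalty Algorithm

### 3.1 Plausible patterns and conflicts

Adversaries can add responses but cannot remove them. We therefore ask that no plausible pattern for one label can be extended to a plausible pattern for another. The same condition defines codes that detect unidirectional errors (Berger, 1961; Bose and Rao, 1982).

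**Definition 2 (Unordered code)** *An unordered code with integer margin $g\ge1$ is a family of nonempty finite sets $V_y\subseteq\mathbb N^\Sigma$ such that $\operatorname{exc}(u,v)\ge g$ whenever $u\in V_y$, $v\in V_{y'}$ and $y\ne y'$. The elements of $V_y$ are the codewords with label $y$.*

**Definition 3 (Conflict)** *A conflict at task $j$ is an inclusion-minimal set $K\subseteq W$ such that $\operatorname{exc}(v_j(K),v)\ge g$ for every codeword $v$.*

Let $b$ be an upper bound on the size of a conflict. Since $\operatorname{exc}(u,v)\ge|u|-|v|$, we may always take $b=g+\max_v|v|$, with the maximum over codewords.

### 3.2 Penalties

If the honest pattern of a task is a codeword, then each conflict at that task contains at least $g$ adversaries. We look for penalties $\pi_i$ that imitate the indicator of $A$ in this respect. A slack variable $\xi_j$ excuses task $j$. We then apply the threshold rounding familiar from covering problems (Hochbaum, 1982).

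**Algorithm 1** COVER PENALTY

1. **Input:** the response matrix, $k$, and an unordered code with parameters $g$ and $b$.
2. Minimize $\sum_j\xi_j$ over $\pi,\xi\ge0$, subject to $\sum_i\pi_i\le k$ and
$$\sum_{i\in K}\pi_i\ge g(1-\xi_j)\quad\text{for every task $j$ and every conflict $K$ at $j$.}$$
3. Filter out the workers $\hat S=\{i:\pi_i\ge g/(2b)\}$.
4. **Output:** for each task $j$, the label of any codeword $v$ with $\operatorname{exc}(v_j(W\setminus\hat S),v)<g$. If there is none, output an arbitrary label.

## 4. Theoretical Results

All proofs are in Appendix A.

### 4.1 Arbitrary assignment graphs

**Theorem 4 (Accuracy of the cover-penalty algorithm)** *Let $s=2bk/g$. For all honest responses and all adversary strategies, Algorithm 1 filters out at most $s$ workers and mislabels at most*
$$3\max_{S\subseteq H,\ |S|\le s}\big|\{j:v_j(H\setminus S)\notin V_{y_j}\}\big|$$
*tasks. For fixed $\Sigma$, it runs in time polynomial in $|W|$, $m$, $b$ and the size of the code.*

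For perfectly reliable workers, let $V_y$ contain the nonzero patterns of size at most $|W|$ that use only the response $y$. Conflicts are then disagreeing pairs, so $g=1$, $b=2$ and $s=4k$. If there is one task for each pair of honest workers, the bound is at most $24k^2$. On the same graph, the attack of Jagabathula et al. (2017) makes their hard-penalty aggregation mislabel at least $(k-1)(n-1)/4$ tasks in expectation.

For noisy binary responses with at most $r$ honest workers per task, one can take $V_y=\{v:|v|\le r,\ v_y\ge(r+g)/2\}$. This gives $s=2(1+r/g)k$.

### 4.2 The optimal exponent

**Generative model.** Fix the following finite collections of positive rational parameters.

- Task types $\theta$ have prevalences $\gamma_\theta$. Each type carries a label $y(\theta)$, and $\mathcal Y$ is the set of these labels, with $|\mathcal Y|\ge2$.
- Worker classes $c$ have proportions $f_c$.
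- Each type, class and response $\sigma\in\Sigma$ has a rate $\rho(\theta,c,\sigma)$.

For an integer redundancy $r$, an instance is drawn as follows.

1. Each task $j$ independently receives a type $\theta_j\sim\gamma$, and $y_j=y(\theta_j)$.
2. Exactly $f_cn$ honest workers belong to class $c$.
3. For each task $j$ and each $\sigma$, an honest worker of class $c$ independently draws a Poisson number of copies of $\sigma$, with mean $r\rho(\theta_j,c,\sigma)/n$. If she draws anything for task $j$, she submits one of her draws at random.

Types and classes are hidden, but the rule may know the parameters. We assume that different classes have different rates, and that the vectors $\bar\lambda_\theta=\big(\sum_cf_c\rho(\theta,c,\sigma)\big)_\sigma$ are distinct. The number of tasks $m(n)$ is any efficiently computable function with $n\log n=o(m)$ and $m\le n^C$, for a fixed integer $C$.

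The *Dawid–Skene model* is the case in which the types are the labels and each $\rho(\cdot,c,\cdot)$ is a confusion matrix. Each worker then labels each task independently with probability $1-e^{-r/n}$.

Against $k=\lfloor\alpha n\rfloor$ adversaries, define
$$\mathrm{Err}(\alpha,r)=\inf_{\text{rules}}\ \limsup_{n\to\infty}\ \sup_{\text{adversaries}}\ \frac{\mathbb E[\text{number of mislabeled tasks}]}{m}.$$
Define $\mathrm{Err}_{\rm poly}(\alpha,r)$ in the same way for rules that run in time polynomial in $n$. The polynomial may depend on all the fixed parameters, including $r$.

Let $\Gamma$ be the set of pairs $a=(c,\sigma)$, and put $\lambda_\theta(a)=f_c\,\rho(\theta,c,\sigma)$. With $\varphi_t(x,x')=tx+(1-t)x'-x^t(x')^{1-t}$, define
$$I=\min_{\theta,\theta'}\ \max_{0\le t\le1}\ \sum_{a\in\Gamma}\varphi_t\big(\lambda_\theta(a),\lambda_{\theta'}(a)\big),\tag{1}$$
$$J=\min_{\theta,\theta'}\ \max_{0\le t\le1}\ \sum_{a:\ \lambda_\theta(a)>\lambda_{\theta'}(a)}\varphi_t\big(\lambda_\theta(a),\lambda_{\theta'}(a)\big).\tag{2}$$
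Both minima range over ordered pairs of types with different labels. The only difference is that (2) keeps the terms pointing in one direction.

#### 4.2.1 Achieving the exponent $J$

**Theorem 5 (Upper bound on the error)** *For every $\varepsilon>0$ there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and all large $r$,*
$$\mathrm{Err}_{\rm poly}(\alpha,r)\le e^{-(J-\varepsilon)r}.$$

The rule first estimates the worker classes. It then runs Algorithm 1, taking as codewords the patterns whose probability is somewhat larger than $e^{-rJ}$. The value $J$ is exactly the level at which such patterns cease to be unordered.

#### 4.2.2 No efficient rule does better

A *$T$-clause* is a tuple of $T$ literals on distinct variables, chosen from $N$ Boolean variables. Let $Q$ be a distribution on $\{0,1\}^T$ and let $\tau$ be an assignment. A *planted clause* has uniformly random distinct variables, signed so that the truth values of its literals under $\tau$ are an independent draw from $Q$. We call $Q$ *$D$-wise uniform* if any $D$ of its coordinates are jointly uniform.

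**Conjecture 6 (Feldman et al., 2018)** *Fix $T$, $D$ and a $D$-wise uniform $Q$ with full support. No randomized polynomial-time algorithm, given $O(N^{D/2})$ independent clauses, distinguishes planted from uniform clauses with probability at least $2/3$, for every $\tau$ and all large $N$.*

This is a weakening of Conjecture 1.5 in the arXiv version of their paper, which asserts that $\tilde\Omega(N^{(D+1)/2})$ clauses are needed. Full support supplies the noise that the conjecture requires. It is supported by their statistical query lower bounds and by sum-of-squares lower bounds for refutation (Kothari et al., 2017). The easy instances of Błasiok et al. (2026) use specially constructed constraints, whereas the constraints here are random.

**Theorem 7 (Lower bound on the error)** *Assume Conjecture 6. For every $\alpha>0$, every $\varepsilon>0$ and all large $r$,*
$$\mathrm{Err}_{\rm poly}(\alpha,r)\ge e^{-(J+\varepsilon)r}.$$

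The proof starts from two patterns $u\le w$ that belong to different labels and have probability at least about $e^{-rJ}$. Workers are tuples of literals, and the adversaries are the tuples made entirely true by $\tau$. We choose $Q$ with an atom at the all-true string. A clause drawn from this atom becomes a task whose honest pattern $u$ has been padded to $w$. Any other clause becomes a task on which $w$ points to the right label. A rule that tells these tasks apart reveals the planting. The clause tasks distort the distribution of honest responses, and we cancel the distortion exactly by adjusting the frequencies of the remaining tasks.

#### 4.2.3 The size of the gap

The next proposition provides the benchmark. We do not claim its first part as new. It combines the classical testing bound with the standard search for a stable subset (Steinhardt et al., 2018; Liu et al., 2021).

**Proposition 8 (Benchmarks)** *For every $\varepsilon>0$ there is $\alpha_0>0$ such that the following hold for $\alpha\le\alpha_0$ and all large $r$.*

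1. *We have $e^{-(I+\varepsilon)r}\le\mathrm{Err}(\alpha,r)\le e^{-(I-\varepsilon)r}$. The lower bound needs no adversaries.*
2. *Suppose that each adversary is confined to a random set of tasks, containing each task independently with probability $O(r/n)$. Then a polynomial-time rule attains error $e^{-(I-\varepsilon)r}$.*

Thus, against a small fixed fraction of adversaries, a very small target error $\delta$ takes about $\ln(1/\delta)/I$ responses per task with unlimited computation. With efficient computation it takes about $\ln(1/\delta)/J$. By the second part, the adversaries' freedom to choose tasks is responsible for the difference.

**Corollary 9 (Size of the gap)**

1. *In the Dawid–Skene model, $0<J<I$.*
2. *In the binary one-coin model, where class $c$ is correct with probability $\mu_c$, we have $I/J\le2$. The ratio tends to $2$ as all $\mu_c\to1/2$.*
3. *Suppose that workers respond $+1$ with probability $4p$ on positive tasks and $p$ on negative tasks. As $p\to0$, we have $I=\Theta(p)$ and $J=\Theta(p^2)$.*
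4. *Suppose that all workers have reliability $\mu>1/2$ on binary tasks, and that half the tasks of each label attract $\beta>1$ times as many responses. Then $I$ does not depend on $\beta$, but $J=0$ once $\beta\ge\mu/(1-\mu)$.*

In the example of Section 1, $I=0.2$ and $J\approx0.1013$.

## 5. Conclusions

Under Conjecture 6, an arbitrarily small fixed fraction of sophisticated adversaries lowers the exponent of efficient label aggregation from $I$ to at most $J$. Conflict-based filtering attains $J$ in the limit of small fractions.

Several questions remain. Our bounds meet when $\alpha\to0$ after $r\to\infty$, and we have not determined the exponent for each fixed $\alpha$. Our rule learns the classes of individual workers but is given the population parameters, and it would be useful to learn those too. It would also be interesting to base the lower bound on a worst-case assumption.

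## Appendix A. Proofs of the theorems

### A.1 Proof of Theorem 4

Let $B_0$ be the set of tasks with $v_j(H)\notin V_{y_j}$. If $j\notin B_0$ and $K$ is a conflict at $j$, then
$$g\le\operatorname{exc}(v_j(K),v_j(H))\le|K\cap A|.$$
Hence the indicators of $A$ and $B_0$ are feasible, and the optimum is at most $|B_0|$. The budget constraint gives $|\hat S|\le s$.

Suppose that $W\setminus\hat S$ contains a conflict at $j$. Its total penalty is less than $b\cdot g/(2b)=g/2$, so $\xi_j>1/2$. There are at most $2|B_0|$ such tasks.

For every other task, Step 4 finds a codeword $v$. If in addition $u=v_j(H\setminus\hat S)$ belongs to $V_{y_j}$, then
$$\operatorname{exc}(u,v)\le\operatorname{exc}(v_j(W\setminus\hat S),v)<g,$$
so $v$ has label $y_j$. The number of errors is therefore at most $2|B_0|+|\{j:v_j(H\setminus\hat S)\notin V_{y_j}\}|$, which proves the bound.

Whether a set of responders is a conflict depends only on its pattern. For each task and each of at most $(b+1)^{|\Sigma|}$ patterns, sorting finds the set of least penalty with that pattern. This is a separation oracle, so the ellipsoid method solves the program in polynomial time. ∎

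### A.2 Three lemmas on the generative model

Put $R=\max_{\theta,c}\sum_\sigma\rho(\theta,c,\sigma)$. Let $P_{\theta,r}$ be the law of a vector of independent Poisson variables with means $r\lambda_\theta(a)$. For $x\in\mathbb R_{\ge0}^\Gamma$, define
$$\Lambda_\theta(x)=\sum_a\Big(x_a\ln\frac{x_a}{\lambda_\theta(a)}-x_a+\lambda_\theta(a)\Big).$$
This function is convex and continuous, and its sublevel sets $\mathcal E_\theta(E)=\{x:\Lambda_\theta(x)\le E\}$ are compact.

**Lemma 10**

1. *$P_{\theta,r}\{v:\Lambda_\theta(v/r)>E\}\le(2r)^{|\Gamma|}e^{-(r-1)E}$.*
2. *If $v/r\to x$ as $r\to\infty$, then $P_{\theta,r}(v)=e^{-r\Lambda_\theta(x)+o(r)}$.*
3. *With $\theta,\theta'$ ranging over types with different labels,*
$$I=\min_{\theta,\theta'}\min_x\max\{\Lambda_\theta(x),\Lambda_{\theta'}(x)\},\qquad J=\min_{\theta,\theta'}\min_{x\le x'}\max\{\Lambda_\theta(x),\Lambda_{\theta'}(x')\}.$$

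**Proof** Write $r\Lambda_\theta(v/r)=\sum_aZ_a$, with one independent term per coordinate. The two Poisson Chernoff bounds give $\Pr[Z_a>z]\le2e^{-z}$. Hence $\mathbb E\,e^{(1-1/r)Z_a}\le2r$, and Markov's inequality gives part 1. Part 2 follows from Stirling's formula.

For part 3, the minimax theorem gives
$$\min_{x\le x'}\max\{\Lambda_\theta(x),\Lambda_{\theta'}(x')\}=\max_{0\le t\le1}\min_{x\le x'}\big[t\Lambda_\theta(x)+(1-t)\Lambda_{\theta'}(x')\big].$$
The inner minimum separates over coordinates. If $\lambda_\theta(a)\le\lambda_{\theta'}(a)$, the unconstrained minimizer is feasible and contributes zero. Otherwise the minimum has $x_a=x'_a$. It is attained at $\lambda_\theta(a)^t\lambda_{\theta'}(a)^{1-t}$ and equals $\varphi_t(\lambda_\theta(a),\lambda_{\theta'}(a))$. This yields (2). Imposing $x=x'$ in every coordinate yields (1). ∎

In the next lemma, each honest response is tagged with its author's class, so that patterns lie in $\mathbb N^\Gamma$.

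**Lemma 11 (Deletions)** *For fixed $r$, $E$ and $\delta$,*
$$\mathbb E\max_{S\subseteq H,\ |S|\le\delta n}\big|\{j:v_j(H\setminus S)/r\notin\mathcal E_{\theta_j}(E)\}\big|\le2m(2r)^{|\Gamma|}e^{R\delta r-(r-1)E}+o(m).$$

**Proof** The expected number of tasks on which some worker draws twice is $O(m/n)$. We may therefore count all draws in place of submitted responses.

For fixed $S$, the pattern is then a Poisson vector whose means have decreased by at most $R\delta r$ in total. This multiplies the probability of any pattern by at most $e^{R\delta r}$. By Lemma 10, the count $Z_S$ in the statement is a sum of independent indicators with mean at most $m(2r)^{|\Gamma|}e^{R\delta r-(r-1)E}$. Finally,
$$\mathbb E\max_SZ_S\le\ln\sum_S\mathbb E\,e^{Z_S}\le n\ln2+(e-1)\max_S\mathbb EZ_S,\tag{3}$$
and $n=o(m)$. ∎

**Lemma 12 (Estimating the classes)** *For every $\delta>0$, if $\alpha$ is small enough and $r$ is large enough, there is a polynomial-time procedure that assigns a class to every worker, with the following guarantee. With probability $1-o(1)$, whatever the adversaries do, at most $\delta n$ honest workers receive the wrong class.*

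**Proof** Implied constants depend only on the model. Let $\ell=rm/n$ and $\psi_c=(\gamma_\theta\rho(\theta,c,\sigma))_{\theta,\sigma}$. Choose $d>0$ so that any two of the $\bar\lambda_\theta$, and any two of the $\psi_c$, are more than $4d$ apart in $\ell_1$.

Let $M_i(\theta,\sigma)$ count worker $i$'s responses $\sigma$ on tasks of type $\theta$. Since $\ell/\log n\to\infty$, Chernoff's bound shows that, with high probability, every honest worker has $M_i/\ell$ within $o(1)$ of the vector $\psi_c$ of her class. In particular, none gives more than $2R\ell$ responses.

Ignore the workers with more than $2R\ell$ responses. Estimate each $\theta_j$ by the type whose $\bar\lambda_\theta$ is nearest to the remaining untagged pattern divided by $r$. By Chebyshev's inequality and the law of large numbers, with high probability only $O(m/r)$ honest patterns are farther than $dr$ from $r\bar\lambda_{\theta_j}$. At most $2R\ell k/(dr)=O(\alpha m)$ tasks receive more than $dr$ responses from the remaining adversaries. So the set $B$ of mistyped tasks has size at most $\zeta m$, where $\zeta=O(\alpha+1/r)$.

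With high probability $\sum_j|v_j(H)|^2=O(r^2m)$. By Cauchy–Schwarz, the tasks in $B$ carry $O(\sqrt\zeta)\,\ell n$ honest responses. Now compute each $M_i/\ell$ using the estimated types, and assign the class with the nearest $\psi_c$. For an honest worker with at most $d\ell/2$ responses in $B$, this vector moves by at most $d$, so her class is correct. Only $O(\sqrt\zeta)\,n$ honest workers have more. ∎

### A.3 Proof of Theorem 5

We may assume $J>\varepsilon$. Put $E=J-\varepsilon/2$. By Lemma 10, $\operatorname{exc}(x,x')>0$ whenever $x\in\mathcal E_\theta(E)$ and $x'\in\mathcal E_{\theta'}(E)$ for types with different labels. By compactness, these excesses are at least some $g_0>0$, and all such points satisfy $|x|\le\Delta_0$. Neither constant depends on $r$. For large $r$, the sets
$$V_y=\{v\in\mathbb N^\Gamma: v/r\in\mathcal E_\theta(E)\text{ for some $\theta$ with }y(\theta)=y\}$$
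form an unordered code with margin $g=\lceil g_0r\rceil$, and $2b/g\le C_0:=2(1+\Delta_0/g_0)$.

Choose $\delta$ with $R(1+2C_0)\delta\le\varepsilon/4$, and choose $\alpha_0\le\delta$ small enough for Lemma 12. Tag each response with its author's estimated class, and run Algorithm 1 with budget $2\delta n$.

Theorem 4 is deterministic, so we may apply it with the wrongly tagged honest workers counted as adversaries. Its bound then involves deleting at most $(1+2C_0)\delta n$ workers from $H$, and all the remaining ones carry their true tags. By Lemma 11, the expected fraction of errors is at most
$$6(2r)^{|\Gamma|}e^{\varepsilon r/4-(r-1)E}+o(1).$$
For large $r$, the first term is below $e^{-(J-\varepsilon)r}$. ∎

### A.4 Proof of Theorem 7

**Part 1. Parameters.** Choose an integer $L\ge1$ such that $\kappa=2^{-L}$ satisfies $\kappa/(1-\kappa)\le\alpha$ and $J/(1-\kappa)\le J+\varepsilon/2$. Put
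$$D=2LC,\qquad r'=\frac r{1-\kappa},\qquad\omega(\theta,v)=\gamma_\theta P_{\theta,r'}(v).$$
By Lemma 10, there are types $\theta_1,\theta_0$ with different labels and points $x\le x'$ with $\Lambda_{\theta_1}(x)\le J$ and $\Lambda_{\theta_0}(x')\le J$. Replacing $x'$ by its coordinatewise maximum with $\lambda_{\theta_0}$ preserves these properties and ensures $x'\neq0$. Define
$$u=\lfloor r'x\rfloor,\quad w=\lfloor r'x'\rfloor,\quad\Delta=|w|,\quad T=L\Delta,\quad\eta=\tfrac12(1+\Delta/\kappa)^{-D}.$$
Then $u\le w$ and $\Delta=\Theta(r)$. For large $r$ we have $\Delta>D$ and $2^{-T}\le\eta/8$.

Let $\mathcal N$ consist of $(\theta_1,u)$ and all pairs $(\theta_0,w')$ with $w'\le w$ and $|w-w'|\le D$. By Lemma 10,
$$p:=\tfrac12\min_{\mathcal N}\omega\ \ge\ e^{-r'J-o(r)}.$$
We will show that
$$\mathrm{Err}_{\rm poly}(\alpha,r)\ge\frac{\eta p}{40(T+1)}.\tag{4}$$
Since $1/\eta$ and $T$ are polynomial in $r$, this proves the theorem. From now on $r$ is fixed and $N\to\infty$.

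**Part 2. The clause distribution.** Let $\nu_0$ be the law of $\Delta$ independent Bernoulli($\kappa$) bits. Define
$$\Phi(z)=\sum_{S\subseteq[\Delta],\ |S|\le D}\ \prod_{i\in S}\frac{z_i-\kappa}{\kappa},\qquad\nu(z)=\eta\,\mathbf 1[z=(1,\dots,1)]+\nu_0(z)\big(1-\eta\Phi(z)\big).$$
Since $|\Phi|\le(1+\Delta/\kappa)^D=1/(2\eta)$, the second term is at least $\nu_0(z)/2$. For $|S|\le D$, orthogonality gives
$$\mathbb E_{\nu_0}\Big[\Phi(z)\prod_{i\in S}(z_i-\kappa)\Big]=(1-\kappa)^{|S|},$$
which is also the value of $\prod_{i\in S}(z_i-\kappa)$ at the all-ones point. Thus $\nu$ and $\nu_0$ have the same moments up to degree $D$. In particular, $\nu$ is a probability distribution under which any $D$ bits are independent Bernoulli($\kappa$).

Split the $T$ positions into $\Delta$ blocks of length $L$. To sample from $Q$, draw $z\sim\nu$. Make block $i$ all true if $z_i=1$. Otherwise choose it independently and uniformly among the other $2^L-1$ strings. Any $D$ blocks are independent and uniform, so $Q$ is $D$-wise uniform. It also has full support.

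Call a planted clause *special* if $z$ was drawn from the first term of $\nu$. This latent event has probability $\eta$, and it makes every literal true.

**Part 3. Workers and tasks.** Write $f_c=h_c/h$ with integers $h_c$ and $h$. A worker consists of a class $c$, an index in $[h_c]$, and an $L$-tuple of literals, with repetitions allowed. The adversaries are the workers whose literals are all true under $\tau$. There are $n=h(2^L-1)N^L$ honest workers, in the correct class proportions, and $hN^L\le\alpha n$ adversaries. Moreover, $m\le n^C=O(N^{D/2})$.

A task is built from *slots*. A slot has a symbol $(c,\sigma)\in\Gamma$ and an $L$-tuple of literals. It gives a draw of $\sigma$ to the worker with class $c$, that tuple, and a uniformly random index. As in the model, a worker with several draws on a task submits one at random. We use two kinds of tasks.

- An *ordinary task* of shape $(\theta,v)$ has type $\theta$ and $|v|$ slots whose symbols form $v$. All signs are independent and uniform. The variables are specified in Part 4.
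- A *clause task* has $\Delta$ slots whose symbols $a_1,\dots,a_\Delta$ form $w$. Fix a set $Z$ of slots whose symbols form $w-u$. Slot $i$ receives block $i$ of a fresh input clause, with its signs redrawn uniformly if $i\notin Z$. The type is $\theta_1$ if the clause is special and $\theta_0$ otherwise. The reduction does not need to know which.

We now compute the law of the type and the *honest pattern*, which is the pattern formed by the slots of honest workers. Represent a signed measure on pairs $(\theta,v)$ by its generating function, with monomials $[\theta]X^v=[\theta]\prod_aX_a^{v_a}$. Put $\tilde X_a=\kappa+(1-\kappa)X_a$.

In an ordinary task, each slot is independently adversarial with probability $\kappa$. The generating function is therefore $[\theta]\tilde X^v$.

For a clause task with planted input, we use the identities
$$\mathbb E_{\nu_0}\big[X_a^{1-z_i}\big]=\tilde X_a,\qquad\mathbb E_{\nu_0}\Big[X_a^{1-z_i}\,\frac{z_i-\kappa}\kappa\Big]=1-\tilde X_a.$$
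Terms of $\Phi$ with $S\not\subseteq Z$ contribute zero, because the task does not depend on the bits $z_i$ outside $Z$. The generating function is therefore $G(\tilde X)$, where
$$G(X)=\eta[\theta_1]X^u+[\theta_0]\Big(X^w-\eta\sum_{S\subseteq Z,\ |S|\le D}\ \prod_{i\in S}(1-X_{a_i})\prod_{i\in[\Delta]\setminus S}X_{a_i}\Big).$$
The coefficients of $G$ sum to one and are supported on $\mathcal N$. Each is at most $2$, since $\eta\sum_{|S|\le D}2^{|S|}\le1/2$.

Let $\omega^\le$ be the restriction of $\omega$ to $|v|\le\Delta$, and let $q$ be its total mass. By the choice of $p$,
$$\tilde\omega:=\omega^\le-pG$$
is a nonnegative measure of mass $q-p$.

**Part 4. The reduction.** Generate each of the $m$ tasks independently, as follows.

1. Draw $(\theta,v)\sim\omega$. If $|v|>\Delta$, make an ordinary task of this shape with independent uniform variables.
2. Otherwise draw $\Delta$ tuples of $L$ variables, with all entries independent and uniform. If some variable occurs twice, make an ordinary task of shape $(\theta,v)$ on the first $|v|$ tuples.
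3. Otherwise discard $(\theta,v)$. With probability $p/q$, make a clause task. With probability $\tilde\omega(\theta',v')/q$, make an ordinary task of shape $(\theta',v')$ on the first $|v'|$ tuples.

This uses at most $m$ clauses. It can be implemented in polynomial time up to total variation error $o(1)$.

**Lemma 13** *With planted input, the task types and the honest responses have exactly the law of the generative model.*

**Proof** Conditional on case 2, the type and honest pattern have generating function $\omega^\le(\tilde X)/q$. Conditional on case 3, they have generating function $(pG+\tilde\omega)(\tilde X)/q$, which is the same. Over all three cases we obtain $\omega(\tilde X)$. By Poisson thinning, this is the law $\gamma_\theta P_{\theta,r}(v)$.

Now condition on the type and on an honest pattern of size $d$. We claim that the variables in the honest slots are independent and uniform. This is immediate in case 1. In each of cases 2 and 3, the $\Delta$ variable tuples are exchangeable. They are also independent of the type, the symbols and the truth values. This includes clause tasks, whose tuples are uniform subject to having no repeated variable. Within either case, the tuples in the honest slots are thus distributed as the first $d$ tuples. By the previous paragraph, our conditioning does not change the odds of case 2 against case 3. Averaging over these two cases proves the claim.

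Given which slots are honest, their truth strings are independent and uniform among the $2^L-1$ strings that are not all true. Each honest slot therefore holds an independent uniform honest worker of the prescribed class. By Poisson splitting, the individual workers' draws are independent with the required means. ∎

It follows that sampling the adversarial rows from their conditional law, given the types and the honest rows, is a valid adversary strategy.

**Part 5. The test.** Suppose that a polynomial-time rule violates (4). Shuffle the rows and run it on the constructed matrix. Let $\mathcal F$ be the set of clauses whose tasks it labels $y(\theta_1)$. Choose an assignment $\hat\tau$ that minimizes the number of false literal occurrences in $\mathcal F$, by taking a majority for each variable. Answer "planted" if $\hat\tau$ makes all literals true in at least $\eta pm/2$ of the clauses used.

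*Planted input.* Let $\mathcal F^*$ be the set of special clauses used. Repeated variables have probability $o(1)$, so $|\mathcal F^*|=(1+o(1))\eta pm$ with high probability. By Lemma 13 and Markov's inequality, for large $N$ the rule makes at most $\eta pm/(4(T+1))$ errors with probability at least $9/10$. Every clause in $\mathcal F\triangle\mathcal F^*$ gives an error.

Under $\tau$, at most $T|\mathcal F\setminus\mathcal F^*|$ literal occurrences in $\mathcal F$ are false. The same then holds under $\hat\tau$. So the number of clauses made entirely true by $\hat\tau$ is at least
$$|\mathcal F|-T|\mathcal F\setminus\mathcal F^*|\ \ge\ |\mathcal F^*|-(T+1)|\mathcal F\triangle\mathcal F^*|\ \ge\ (3/4-o(1))\,\eta pm.$$
The test answers "planted" with probability at least $9/10-o(1)$.

*Uniform input.* For a fixed assignment, the number of entirely true clauses used is binomial, with mean at most $2^{-T}pm\le\eta pm/8$. By Chernoff's bound, it reaches $\eta pm/2$ with probability at most $e^{-\eta pm/4}$. Since $m/N\to\infty$, a union bound over the $2^N$ assignments shows that the test answers "planted" with probability $o(1)$.

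This contradicts Conjecture 6 and proves (4). ∎

**Remark.** Adversaries who see only the honest responses can sample the latent variables from their posterior and attack as though the sample were the truth. The sampled and true labels differ on an expected fraction at most twice the optimal error without adversaries. By Proposition 8, this fraction is $e^{-rI+o(r)}$, which is negligible when $J<I$. When $J=I$, Proposition 8 already gives the lower bound.

### A.5 Proof of Proposition 8

**Lower bound.** Remove the adversaries, and reveal the classes and all draws. The tasks are then independent, and the tagged pattern of draws is sufficient for the type. Take $\theta,\theta',x$ attaining $I$ in Lemma 10, and put $v=\lfloor rx\rfloor$. Every rule errs on each task with probability at least
$$\min\{\gamma_\theta P_{\theta,r}(v),\gamma_{\theta'}P_{\theta',r}(v)\}=e^{-rI+o(r)}.$$

**Upper bounds.** We may assume $I>\varepsilon$. Put $E=I-\varepsilon/2$. By Lemma 10, sets $\mathcal E_\theta(E)$ with different labels are disjoint, and hence more than $4g_0$ apart in $\ell_1$ for some $g_0>0$.

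Take $\delta\le\varepsilon/(12R)$ and a small $\alpha\le\delta$, and tag the responses using Lemma 12. Let $H'$ consist of $n-\lfloor\delta n\rfloor$ correctly tagged honest workers. For $U\subseteq W$, let $F(U)$ label each task by the set $\mathcal E_\theta(E)$ nearest to $v_j(U)/r$. Let $B$ be the maximum in Lemma 11 for $3\delta n$ deletions, so that $\mathbb EB/m\le e^{-(I-3\varepsilon/4)r+o(r)}+o(1)$.

For part 1, define the *instability* of $U$ as the largest Hamming distance between $F(U)$ and $F(U')$, over $U'\subseteq U$ with $|U\setminus U'|\le2\delta n$. Choose $U$ of size $|H'|$ with the least instability, and output $F(U)$. The instability of $H'$ is at most $2B$. The intersection $U\cap H'$ omits at most $2\delta n$ workers from either set. Thus $F(U)$ is within $2B$ of $F(U\cap H')$, which is within $B$ of the truth.

For part 2, output $F(W)$. It is correct on task $j$ whenever $v_j(H')/r\in\mathcal E_{\theta_j}(E)$ and each of $A$ and $H\setminus H'$ contributes at most $g_0r$ responses. For $A$, or for any fixed set of at most $\delta n$ honest workers, the probability of contributing more is at most $(O(\delta)/g_0)^{g_0r}$. This is below $e^{-rI}$ for small $\delta$. Inequality (3) makes the bound uniform over the choice of $H\setminus H'$. ∎

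### A.6 Proof of Corollary 9

1. The vectors $\lambda_\theta$ are distinct and each sums to one, so each of any two exceeds the other somewhere. Every one-sided sum in (2) is therefore positive for $0<t<1$, and it vanishes at $t=0,1$. At its maximizer, the terms omitted from (1) have a positive sum. Hence $0<J<I$.

2. By symmetry and concavity, (1) is maximized at $t=1/2$. There the one-sided sum is half of the full sum, so $J\ge I/2$. As $x,x'\to1/2$, we have $\varphi_t(x,x')=(t(1-t)+o(1))(x-x')^2$ uniformly in $t$. Hence $J/I\to1/2$.

3. The response $+1$ contributes $\varphi_t(4p,p)=p\,\varphi_t(4,1)$, whose maximum is $\Theta(p)$. The response $-1$ contributes a term with maximum $(9/8+o(1))p^2$. The sum in (1) includes both terms, while one of the two orders in (2) includes only the second.

4. Put $I_0=1-2\sqrt{\mu(1-\mu)}$. Oppositely labeled types of equal popularity contribute $I_0$ or $\beta I_0$ to (1). For types of unequal popularity, $t=1/2$ gives $(1+\beta)/2-2\sqrt{\beta\mu(1-\mu)}\ge\sqrt\beta\,I_0$. Hence $I=I_0$. If $\beta(1-\mu)\ge\mu$, then $(\mu,1-\mu)\le(\beta(1-\mu),\beta\mu)$, and the corresponding sum in (2) is empty. ∎
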